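# Smooth Concave Blackbox Optimization with Almost Half of All Measurements Corrupted: Sample Complexity Polynomial in the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optimizer measures a concave reward on $\mathbb R^d$. An adversary replaces a fixed fraction $\rho<1/2$ of all measurements by arbitrary numbers, at times of its own choosing, and the other measurements are exact. Suppose that the reward is $1$-Lipschitz, $\lambda$-smooth and bounded at the origin, and that the feasible set is a convex subset of the unit ball. Put $B=10+\log(\lambda/\varepsilon)$. For every $\eta>0$, we prove that
$$\min\{d\,\varepsilon^{-2-\eta},\ d^{7+\eta}\}\cdot B^{O(\log B)}$$
measurements suffice to find an $\varepsilon$-optimal point. The first bound nearly matches the guarantee known for LP decoding, which needs the corruption to stay below $23.9\%$ in every epoch. The second is a robust analogue of the cutting-plane bound. We also prove that a factor $B^{\Omega(\log B)}$ is necessary when $B$ is large and $d,1/\varepsilon\ge B$. For $\lambda=1$, polynomially many measurements in $d$ therefore suffice exactly when $\log\log(1/\varepsilon)=O(\sqrt{\log d})$. All bounds count measurements, not running time.

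## I. INTRODUCTION

We study the problem
$$\max_{\theta\in\Theta}F(\theta),\qquad \Theta\subset\mathbb R^d, \tag{1}$$
where $F$ is known only through measurements of its values. In policy search, $\theta$ describes a policy and a measurement is a rollout. Some rollouts can be badly wrong, for instance when a simulator fails to represent the real system.

Choromanski et al. [1] estimate gradients from such data by LP decoding [2]. For concave, Lipschitz and smooth $F$, they reach accuracy $\varepsilon$ with $O(d\varepsilon^{-2})$ measurements, provided that the corrupted fraction is below $\rho^*\approx0.239$ *in every epoch*. Under this hypothesis every gradient is recovered accurately, so the optimizer itself never meets a false one.

We assume only that a fraction $\rho$ of *all* measurements is corrupted. The adversary can then falsify whole epochs, and longer epochs do not help. To see the difficulty, consider $-\max_i\theta_i$ on the hyperplane $\sum_i\theta_i=0$. The true reward might omit one term of the maximum, which would move the optimum far away. A typical gradient tests only one term, so the adversary can conceal the omission by corrupting a $1/d$ fraction of the epochs. Smoothness lets one gradient test many terms, but only on very thin ridges. These ridges must be found from corrupted data too.

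Earlier robust methods do not resolve this. The guarantees for adversarial bandit optimization [3] and for density-based optimization with corrupted subgradients [4] leave an error proportional to the corruption rate. Median estimators remove failures that occur independently [5], but not bursts. With no corruption and no smoothness, the optimal number of measurements is $d\min\{\varepsilon^{-2},d\}$ up to logarithmic factors [6], [7].

Our results hold for every fixed $\rho\in(0,1/2)$, for the normalized smooth concave rewards of the abstract, with exact uncorrupted measurements.

- The rate of [1] survives almost intact: $d\varepsilon^{-2-\eta}B^{O(\log B)}$ measurements suffice. Smoothness enters only through $B$.
- At high accuracy, $d^{7+\eta}B^{O(\log\min\{d,B\})}$ measurements suffice. The exponent $7+\eta$ does not depend on $\rho$.
- Every algorithm needs $B^{\Omega(\log\min\{d,1/\varepsilon,B\})}$ measurements once this minimum exceeds a constant. This holds even for randomized algorithms that also receive gradients.

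Section II describes the algorithm and Section III states the theorems. The proofs are in the Appendix.

## II. THE ALGORITHM

We first remove the constraint. Let $\mathrm{Hub}(s)=s^2/\varepsilon$ for $0\le s\le\varepsilon/2$, and $\mathrm{Hub}(s)=s-\varepsilon/4$ for larger $s$. Put
$$f=-F+2\,\mathrm{Hub}(\mathrm{dist}(\cdot,\Theta)).$$
Under the normalization of Definition 3 below, $f$ is convex, $3$-Lipschitz and $\kappa$-smooth, with $\kappa=\lambda+4/\varepsilon$. Also
$$f(0)\le3,\qquad f(y)\ge|y|-4. \tag{2}$$
So $f$ has a minimizer $x^*$ with $|x^*|\le7$ and value $f^*\in[-4,3]$. If $f(y)\le f^*+\varepsilon/2$, the projection of $y$ onto $\Theta$ is $\varepsilon$-optimal for (1). A measurement of $F$ gives a measurement of $f$. Set $\alpha=(1/2-\rho)/5$.

### A. Tasks that one gradient can check

**Definition 1 (answers and tasks).** An *answer* is a triple $(y,v,g)$, possibly with a label recording how $y$ was computed. Its *cut* is $\ell(u)=v+\langle g,u-y\rangle$. It is *$\zeta$-correct* if $|v-f(y)|\le\zeta$ and $|g-\nabla f(y)|\le\zeta$.

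A *task* is a set of answers, which it is said to *accept*. Acceptance does not depend on $f$. The *point task* at $y$ accepts every answer at $y$.

Reducing $\zeta$ only requires a smaller finite-difference radius and costs no measurements. We therefore choose $\zeta$ after all other parameters and say simply *correct*. The symbol $o(1)$ in the proofs refers to $\zeta\to0$. It is uniform because all queried points lie in a bounded set determined by the other parameters.

**Definition 2 (reduction).** A family of tasks $\mathcal T$ *reduces to $\mathcal T'$ in $b$ steps* if each $\mathsf T\in\mathcal T$ has a deterministic strategy of the following kind. It adaptively poses $b$ tasks from $\mathcal T'$ and receives an arbitrary accepted answer to each. If $\mathsf T$ accepts none of these answers, then at least $(1/2-4\alpha)b$ of them are incorrect.

Suppose that $\mathcal T_j$ reduces to $\mathcal T_{j-1}$ in $b_j$ steps, and that $\mathcal T_0$ consists of point tasks. We add the point tasks to every family, since they reduce to themselves. At level $0$ we fit an affine function to measurements near $y$. At higher levels we use Algorithm 1, with precisions $\zeta_j$ fixed in Appendix A.

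> **Algorithm 1: Search and confirm**
>
> **Input:** a task $\mathsf T\in\mathcal T_j$ and a confidence level $M$.
>
> 1. Run the strategy for $\mathsf T$, solving the tasks it poses at level $j-1$. Restart it after every $b_j$ steps.
> 2. When an answer accepted by $\mathsf T$ arrives, suspend the strategy. Put that answer on an empty stack.
> 3. Solve the point task at the same point, at level $j-1$. If the new value and gradient are both within $2\zeta_{j-1}$ of those on top of the stack, push the new answer. Otherwise pop the top answer and discard both.
> 4. If the stack has height $M$, return its bottom answer. If it is empty, resume the strategy by posing the interrupted task again. Otherwise go to step 3.

The cancellation rule is that of the Boyer–Moore majority vote [10]. It prevents the tolerated corruption rates of successive levels from multiplying.

### B. The three reductions

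*Small tasks.* We solve a $k$-dimensional convex problem by multiplicative weights, as in searching with lies [8]. Each cut comes from a subproblem on a flat whose dimension is smaller by a constant factor. The cost is $(kB)^{O(\log k)}$, so we use this only for $k=B^{O(1)}$.

*Gradient tasks.* This is the main step. We reduce a gradient residual by a factor $\Gamma$ in $\Gamma^2B^{O(1)}$ steps, in any dimension. Successive gradients are required to be orthogonal, as in subspace-search methods [11]. This also binds the false answers, and Bessel's inequality then limits the number of true answers that are uninformative. We combine this with inexact proximal steps [12], recursive regularization [13] and backtracking [9]. The orthogonality requirements of all levels are passed down and enforced by one small task. Hence the factor $B^{O(\log B)}$ is paid once, rather than at every level.

*Cut tasks.* For high accuracy we need coordinates in which $f$ is well scaled. We obtain them from a pool of earlier points, and use a radial construction related to [14] to control steep gradients. Contradictory answers are deleted in pairs. A determinant argument that survives these deletions bounds the size of the pool.

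## III. COMPLEXITY RESULTS

**Definition 3 (the problem class).** Let $d\ge2$, $\lambda\ge1$, $0<\varepsilon\le1/2$ and $B=10+\log(\lambda/\varepsilon)$. The known set $\Theta$ is a nonempty closed convex subset of the Euclidean unit ball. The function $F:\mathbb R^d\to\mathbb R$ is concave and $1$-Lipschitz, has a $\lambda$-Lipschitz gradient, and satisfies $|F(0)|\le1$.

**Definition 4 (robust sample complexity).** An algorithm adaptively makes $N$ measurements anywhere in $\mathbb R^d$, with $N$ fixed in advance. An adversary who sees each query may replace at most $\rho N$ of the values by arbitrary numbers. All other values are exact.

Let $N_\rho(d,\lambda,\varepsilon)$ be the least $N$ such that, for every $\Theta$, some randomized algorithm returns an $\varepsilon$-optimal point of $\Theta$ with probability at least $2/3$, for every $F$ and every adversary.

**Theorem 1.** For every $\rho\in(0,1/2)$ and $\eta\in(0,1]$ there is $C=C(\rho,\eta)$ such that
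$$N_\rho(d,\lambda,\varepsilon)\le d\,\varepsilon^{-2-\eta}\,B^{C\log B}.$$

**Theorem 2.** For every $\rho\in(0,1/2)$ and $\eta\in(0,1]$ there is $C=C(\rho,\eta)$ such that
$$N_\rho(d,\lambda,\varepsilon)\le d^{7+\eta}\,B^{C\log\min\{d,B\}}.$$

Both bounds are attained by deterministic algorithms that always succeed.

**Theorem 3.** For every $\rho\in(0,1/2)$ there are $c,C>0$ such that, whenever $\min\{d,1/\varepsilon,B\}\ge C$,
$$N_\rho(d,\lambda,\varepsilon)\ge B^{c\log\min\{d,\,1/\varepsilon,\,B\}}.$$
This remains true if each measurement reports both a value and a gradient.

Theorem 1 gives $d\varepsilon^{-2-o(1)}$ measurements as $\varepsilon\to0$ whenever $\log B=o(\sqrt{\log(1/\varepsilon)})$. This allows $\lambda=\exp(\log^K(1/\varepsilon))$ for any fixed $K$. By Theorem 3, the dependence on $\lambda$ cannot be removed, although it is absent from the sample bound in [1].

For $\lambda=1$ and sufficiently large $d$ and $1/\varepsilon$, Theorems 2 and 3 give $N_\rho=B^{\Theta(\log\min\{d,B\})}$ up to a factor $d^{O(1)}$. In particular, we obtain the following threshold.

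**Corollary 1.** Fix $\rho\in(0,1/2)$ and let $\varepsilon_d\to0$. Then $N_\rho(d,1,\varepsilon_d)$ is bounded by a polynomial in $d$ if and only if $\log\log(1/\varepsilon_d)=O(\sqrt{\log d})$.

## IV. CONCLUSION

For smooth concave rewards, corruption at any fixed rate below one half is compatible with sample complexity polynomial in the dimension, however the errors are placed in time. The remaining factor is quasi-polynomial in $\log(\lambda/\varepsilon)$, and it is necessary in the range given by Theorem 3.

We have not shown that the algorithms can be implemented efficiently, and we do not treat noise in the uncorrupted measurements. It is also open whether $d^{7+\eta}$ can be lowered to $d^{2+\eta}$.

## V. APPENDIX

Implied constants may depend on $\rho$ and $\eta$. For the upper bounds we may assume, by increasing $\lambda$, that $B$ exceeds any fixed constant.

### A. Composing reductions

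The *cost* of a chain of reductions with $b_1,\dots,b_J$ steps is $\prod_j(B^2b_j)$.

**Lemma 1.** Suppose that $\mathsf T$ reduces to point tasks through a chain of $J=O(B)$ reductions. Then a deterministic algorithm finds a correct answer accepted by $\mathsf T$ using $N\le dB^2\cdot\text{cost}$ measurements, any $\rho N$ of which may be corrupted.

*Proof.* Put $\alpha'=\alpha/(J+3)$ and $\rho_0=\rho+\alpha'$. The *surplus* of $t$ measurements containing $K$ corruptions is $K-\rho_0t$. Define
$$M_j=\lceil b_j/\alpha'\rceil,\quad W_0=\lceil d/\alpha'\rceil,\quad W_j=M_jW_{j-1},\quad r_j=\rho+(j+3)\alpha',\quad \zeta_j=2M_j\zeta_{j-1}.$$
Note that $r_j\le1/2-4\alpha$. We show that a call at level $j$ has two properties.

1. Its surplus is at least $-W_j$ at every moment.
2. If it returns, its surplus is at least $W_j(I-r_j)$. Here $I=0$ if its answer is $\zeta_j$-correct, and $I=1$ otherwise.

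*Level 0.* Fix $W_0$ vectors $z_i$ in the unit ball, any $d+1$ of them affinely independent. Measure cyclically at the points $y+hz_i$. A pair $(v,g)$ *agrees* with a measurement if $v+h\langle g,z_i\rangle$ is within $\kappa h^2$ of it. Its score is the number of agreements minus the number of disagreements. Return a pair as soon as one has score $W_0$.

The true pair has score at least $t-2K$. Thus $t-2K\le W_0$, and the surplus is always at least $-\rho_0W_0$.

For small enough $h$, agreement with uncorrupted measurements at $d+1$ distinct points implies $\zeta_0$-correctness. So an incorrect pair agrees with at most $d\lceil t/W_0\rceil\le\alpha't+d$ uncorrupted measurements. If it is returned, then $t\ge W_0$ and
$$K-\rho_0t\ge\frac{t+W_0}{2}-\alpha't-d-\rho_0t\ge(1-r_0)W_0.$$

*Level $j$.* Run Algorithm 1 with $M=M_j$. Suppose that $t$ subcalls have returned, that $e$ of their answers are not $\zeta_{j-1}$-correct, and that the stack has height $s$.

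Each complete run of the strategy contributes a nonnegative amount to $e-r_{j-1}t$. So does each discarded pair. The incomplete run contributes at least $-b_j$. If any stack entry is $\zeta_{j-1}$-correct, the bottom entry is $\zeta_j$-correct. With $I$ referring to the bottom entry, we get
$$e-r_{j-1}t\ge-b_j+s(I-r_{j-1}). \tag{3}$$
The completed subcalls have total surplus at least $W_{j-1}(e-r_{j-1}t)$. A running subcall adds at least $-W_{j-1}$. Both properties now follow from $b_j\le\alpha'M_j$.

*Top level.* Take $M=\infty$ and stop after $N=\lfloor(b_J+1)W_{J-1}/\alpha'\rfloor+1$ measurements. Output the bottom of the stack.

Suppose that the stack is empty, or that this answer is not $2N\zeta_{J-1}$-correct. The argument for (3) then gives surplus at least $-(b_J+1)W_{J-1}$. But the surplus is at most $-\alpha'N$, a contradiction.

Choose $\zeta_0$ so that $2N\zeta_{J-1}\le\zeta$. The bound on $N$ follows from $1/\alpha'=O(B)$. ∎

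### B. Small tasks

**Lemma 2 (weights).** Let $\Omega$ be a compact convex set, and let the unknown set $\Omega^*\subset\Omega$ have relative volume at least $e^{-L}$. Suppose that each answer determines a subset of $\Omega$ that it *excludes*, and that the following hold.

- A correct answer not accepted by $\mathsf T$ excludes no point of $\Omega^*$.
- For each probability density $\nu$ on $\Omega$, there is a task in $\mathcal T'$ whose accepted answers are accepted by $\mathsf T$ or exclude $\nu$-mass at least $1/2-2\alpha$.

Then $\mathsf T$ reduces to $\mathcal T'$ in $\lceil L/\alpha^2\rceil$ steps.

*Proof.* Start with uniform weights. At each step pose the task for the normalized weights, and multiply the weight of the excluded set by $1-\alpha$. Suppose that $\mathsf T$ accepts none of $b$ answers, and that $e$ of them are incorrect. Then
$$e^{-L}(1-\alpha)^e\le\bigl(1-\alpha(1/2-2\alpha)\bigr)^b.$$
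Hence $e\ge(1-\alpha)(1/2-2\alpha)b-L/\alpha\ge(1/2-4\alpha)b$. ∎

Deep flats were studied in [15], and the case of fixed codimension follows from [16]. We need codimension proportional to the dimension.

**Lemma 3 (deep flats).** Let $\nu$ be a probability density on $\mathbb R^n$, and let $\theta=1-\alpha^3/16$. There is a flat of dimension at most $\min\{n-1,\theta n+2\}$ such that every closed halfspace containing it has mass at least $1/2-\alpha$.

*Proof.* A bisecting hyperplane always works. So put $k=\lfloor\theta(n+1)\rfloor+2$ and assume $k\le n$. We use two published results.

- *Forster [17].* Given $M\ge n+1$ vectors in $\mathbb R^{n+1}$, any $n+1$ of them independent, some invertible linear map followed by normalization turns them into unit vectors $u_j$ with $\frac1M\sum_j u_ju_j^\top=I/(n+1)$.
- *Gordon [18].* Let $S$ be a closed subset of the unit sphere. Let $\mathbf G$ be a $k\times(n+1)$ standard Gaussian matrix and $\xi$ a standard Gaussian vector. Then $\mathbb E\min_{a\in S}|\mathbf Ga|\ge\sqrt{k-1}-\mathbb E\max_{a\in S}\langle\xi,a\rangle$.

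By uniform convergence, there are points $p_1,\dots,p_M$ in general position whose empirical measure is within $\alpha/2$ of $\nu$ on all halfspaces. Apply Forster's theorem to the vectors $(p_j,1)$. Each $a\in\mathbb R^{n+1}$ then corresponds linearly to an affine function whose sign at $p_j$ is that of $\varphi_j=\sqrt{n+1}\langle a,u_j\rangle$.

Let $S$ consist of the unit vectors for which at most a $(1-\alpha)/2$ fraction of the $\varphi_j$ are positive. Write $\xi_j=\langle\xi,u_j\rangle$. Then
$$\langle\xi,a\rangle=\frac{\sqrt{n+1}}M\sum_j\xi_j\varphi_j,\qquad\frac1M\sum_j\varphi_j^2=1.$$
Drop the terms with $\xi_j\ge\alpha/2$ and $\varphi_j\le0$, and apply Cauchy–Schwarz. For $a\in S$ this gives
$$\langle\xi,a\rangle\le\sqrt{n+1}\left[\frac1M\sum_j\xi_j^2-\frac{\alpha^2}4\left(\frac{\#\{j:\xi_j\ge\alpha/2\}}M-\frac{1-\alpha}2\right)\right]^{1/2}.$$
Since $\Pr(\xi_j\ge\alpha/2)\ge1/2-\alpha/4$, the right side has expectation at most $\sqrt{\theta(n+1)}<\sqrt{k-1}$. Gordon's inequality gives a subspace of dimension $n+1-k$ that misses $S$.

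Every nonzero affine function in this subspace is positive on $\nu$-mass at least $1/2-\alpha$. In particular, the subspace contains no nonzero constant. Its common zero set is therefore a flat of dimension $k-1$. Every closed halfspace containing this flat contains the positive set of one of these functions. ∎

A *small task* has the following data, where $\Lambda\ge32$ and $0<\delta\le1$.

- A nonempty compact convex set $D$ of diameter at most $\Lambda$.
- A convex function $\Phi$ on $D$, defined in terms of $f$, whose gradient is bounded by $\Lambda$ and is $\Lambda$-Lipschitz.
- For each $w\in D$, a point $y(w)$ and a known formula converting an answer at $y(w)$ into a vector $\tilde g$. For correct answers, $\tilde g=\nabla\Phi(w)+o(1)$.

The task accepts an answer labelled $w$ if $\langle\tilde g,w-u\rangle\le\delta$ for all $u\in D$.

**Lemma 4.** Small tasks with $\dim D\le k$, where $k\ge2$, and $\Lambda/\delta\le e^{O(B)}$ reduce to point tasks through $O(\log k)$ reductions of total cost $(kB)^{O(\log k)}$.

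*Proof.* If $\dim D=0$, the task is a point task. Otherwise put $\delta'=\delta^2/(32\Lambda^3)$, and say that an answer excludes $u$ if $\langle\tilde g,u-w\rangle\ge-\delta'$. We apply Lemma 2 with $\Omega=D$.

Given $\nu$, take a flat $A$ from Lemma 3 within the affine hull of $D$. It meets $D$, since otherwise a halfspace of mass zero would contain it. Pose the small task on $D\cap A$ with tolerance $\delta'$. For an accepted answer, the nonexcluded part of $D$ is convex and disjoint from $A$. By separation, the excluded mass is at least $1/2-\alpha$.

Now take a correct answer that the original task does not accept. Some $u\in D$ has $\langle\nabla\Phi(w),w-u\rangle\ge\delta/2$. Moving a fraction $\delta/(2\Lambda^3)$ of the way to $u$ shows that $\Phi(w)-\min_D\Phi\ge4\delta'$.

Let $w^*$ be a minimizer and put $\Omega^*=w^*+(\delta'/\Lambda^2)(D-w^*)$. For $u\in\Omega^*$,
$$\langle\nabla\Phi(w),u-w\rangle\le\Phi(u)-\Phi(w)\le-3\delta',$$
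so $u$ is not excluded. The reduction therefore takes $O(k\log(\Lambda/\delta))$ steps.

The dimension reaches zero after $O(\log k)$ reductions. Each multiplies $\log(\Lambda/\delta)$ by at most $5$, so each takes $(kB)^{O(1)}$ steps. ∎

### C. Proof of Theorem 1

A *chart* consists of $z\in\mathbb R^d$, a $d\times d$ matrix $A$, and numbers $c$ and $t_{\max}\ge1$. We require $|z|,\|A\|,|c|\le20$. Define
$$\Psi(x,t)=t\bigl(f(z+Ax/t)-c\bigr),\qquad h(x)=\min_{1\le t\le t_{\max}}\Psi(x,t).$$
The perspective function $\Psi$ is jointly convex, so $h$ is convex. Put $\Lambda_0=400\kappa$. Each $\Psi(\cdot,t)$ is $\Lambda_0$-Lipschitz and $\Lambda_0$-smooth, and their minimum $h$, being convex, inherits both properties. The *plain chart* $z=0$, $A=I$, $c=0$, $t_{\max}=1$ gives $h=f$.

An answer labelled $(x,t)$ is an answer at $y=z+Ax/t$. It reports $p=A^\top g$ for $\nabla_x\Psi$, and $\ell(z)-c$ for $\partial_t\Psi$. Given $X$ and $\delta\le1$, put $\delta_1=\delta^2/(8\Lambda_0)$. Call the answer *admissible* if
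$$|x|\le X,\qquad(\ell(z)-c)(t-t')\le\delta_1\quad\text{for all }t'\in[1,t_{\max}]. \tag{4}$$
For a correct admissible answer, joint convexity shows that $\nabla_x\Psi(x,t)$ is a $2\delta_1$-subgradient of $h$ at $x$. By smoothness it is within $2\sqrt{\Lambda_0\delta_1}<\delta$ of $\nabla h(x)$. Thus
$$|p-\nabla h(x)|\le\delta. \tag{5}$$

Fix $0<\mu\le1$ and $0<G_0\le4$. Let $V$ be a subspace. Let $Q$ be a quadratic with minimizer $x_Q$, whose Hessian is at least $\mu I$, preserves $V$, and is a scalar on $V^\perp$. Write $P_V$ for orthogonal projection onto $V$.

The *gradient task* $(Q,V,G)$ accepts an admissible answer if it is *steep*, meaning $|p|>G_0$, or if
$$|P_V(p+\nabla Q(x))|\le\delta,\qquad|P_{V^\perp}(p+\nabla Q(x))|\le G. \tag{6}$$

**Lemma 5.** Consider gradient tasks with $V=\{0\}$, $\nabla^2Q=\mu I$, $G<G_0$, and $1/\mu,\,1/G,\,|x_Q|\le e^{O(B)}$. There are $X\le e^{O(B)}$ and $\bar\delta\ge e^{-O(B)}$, independent of the chart, with the following property.

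If $t_{\max}\le e^{O(B)}$ and $e^{-O(B)}\le\delta\le\bar\delta$, these tasks reduce to point tasks through $O(B)$ reductions of total cost
$$(G_0/G)^{2+\eta}B^{O(\log B)}.$$

*Proof.* Put $\Gamma=B^{9/\eta}$ and $J'=\lceil\log_\Gamma(G_0/G)\rceil$. Using the initial quadratic, define
$$r_0=2\Lambda_0/\mu,\qquad X=|x_Q|+4(J'+1)r_0.$$
We reduce a task $(Q,V,G)$ to tasks $(Q',W,\Gamma G)$, and apply this $J'$ times.

**Step 1: states.** For vectors, write $\|u\|=|P_{V^\perp}u|$. Set
$$\sigma=\frac1{48},\quad\beta=\frac G{3B^2},\quad r_j=2^{-j}r_0,\quad\mu_j=\frac\beta{r_j},\quad\omega=\Bigl(\frac{\sigma\beta}{2\Gamma G}\Bigr)^2.$$
Let $n$ be the least index with $\mu_n\ge\Lambda_0+\|\nabla^2Q\|_{\rm op}$. Step 5 shows that $n\le B^2$ and that we may require
$$\delta\le\beta,\qquad16\delta X\le\sigma^2\beta r_n. \tag{7}$$

A *state of depth $j\le n$* is a sequence $z_0=x_Q,z_1,\dots,z_j$ with $\|z_{i+1}-z_i\|\le r_i$. It defines
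$$Q_j(x)=Q(x)+\sum_{i\le j}\frac{\mu_i}2\|x-z_i\|^2,\qquad\phi_j=h+Q_j,\qquad\bar x_j=\arg\min\phi_j.$$
The state is *true* if $\|\bar x_j-z_j\|\le r_j/2$. The state of depth $0$ is true, because $h$ is $\Lambda_0$-Lipschitz and $Q_0$ is $\mu$-strongly convex.

At depth $j$, say that $x$ is *close to* $u$ if
$$\|x-u\|\le\sigma(r_j+\|u-z_j\|).$$
Two points are *compatible* if both are close to a common point. An answer is *good* if it is correct and its label $x$ is close to $\bar x_j$. Good answers are therefore compatible.

If $\|x-z_j\|\le2r_j$ and $x$ is close to $u$, then $\|u-z_j\|\le3r_j$. Consequently,
$$\|x-u\|\le4\sigma r_j,\quad\text{and every point compatible with }x\text{ is within }8\sigma r_j\text{ of }x. \tag{8}$$

**Step 2: almost all correct answers are good.** A *round* at a fixed state starts with $W=V$. It repeatedly poses the task $(Q',W,\Gamma G)$, where
$$Q'(x)=Q_j(x)+\frac{\mu_j}{2\omega}|P_{W^\perp}(x-z_j)|^2.$$
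After each answer, it adds $q=P_{W^\perp}(p+\nabla Q_j(x))$ to $W$. The vectors $q$ in a round are mutually orthogonal, whether or not the answers are correct.

Assume from now on that the parent task accepts no answer. Then none is steep, and all satisfy (6) for the posed task.

Take a correct answer that is not good, and put $D=\|x-\bar x_j\|$. By (5) and (6), $|q-\nabla\phi_j(x)|\le2\delta$. Step 5 gives $|x-\bar x_j|\le2X$. Strong convexity in the seminorm yields
$$\langle q,x-\bar x_j\rangle\ge\mu_jD^2-4\delta X.$$
The second condition in (6) says that $|q+(\mu_j/\omega)P_{W^\perp}(x-z_j)|\le\Gamma G$. Hence
$$\langle q,z_j-x\rangle\ge\frac\omega{2\mu_j}\bigl(|q|^2-\Gamma^2G^2\bigr)=\frac\omega{2\mu_j}|q|^2-\frac{\mu_j\sigma^2r_j^2}8.$$
Add these inequalities, and use (7) and $D>\sigma r_j$:
$$\langle q,z_j-\bar x_j\rangle\ge\frac{\mu_j}2D^2+\frac\omega{2\mu_j}|q|^2\ge\sqrt\omega\,D\,|q|.$$
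In particular $q\ne0$, and
$$\langle q/|q|,\,P_{V^\perp}(z_j-\bar x_j)\rangle>\sigma\sqrt\omega\,\|z_j-\bar x_j\|.$$
By Bessel's inequality, a round contains at most $T_0=1/(\sigma^2\omega)$ correct answers that are not good.

**Step 3: moving between states.** Each round builds a pool, initially empty. If a new answer is incompatible with a pool member, discard both. Otherwise add it to the pool. End the round when the pool has $M=\lceil T_0/\alpha\rceil$ members. Let $x$ be the label of the last one.

- If $j<n$ and $\|x-z_j\|\le r_j$, *advance*: set $z_{j+1}=x$ and attach the pool to the new state.
- Otherwise *retreat*: delete $z_j$, its attached pool and the current pool. At depth $0$, delete only the current pool.

*If an advancing pool contains a good answer, the new state is true.* Indeed, (8) gives $\|z_{j+1}-\bar x_j\|\le12\sigma r_j=r_{j+1}/2$. Comparing the values of $\phi_{j+1}$ at the two minimizers gives $\|\bar x_{j+1}-z_{j+1}\|\le\|\bar x_j-z_{j+1}\|$.

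*A pool that retreats from a true state contains no good answer.* A good label $x'$ would satisfy $\|x'-\bar x_j\|\le3\sigma r_j/2$. If $j<n$, then (8) puts every pool member within $r_j$ of $z_j$, and we would advance.

If $j=n$, then $\phi_n$ is $3\mu_n$-smooth, and $|P_V\nabla\phi_n(x')|\le2\delta$. Cocoercivity of the gradient gives
$$|\nabla\phi_n(x')|^2\le3\mu_n\langle\nabla\phi_n(x'),x'-\bar x_n\rangle\le\tfrac92\sigma\beta\,|\nabla\phi_n(x')|+12\mu_n\delta X.$$
By (7), $|\nabla\phi_n(x')|\le\beta$. Also $\|x'-z_i\|\le2r_i$ for all $i\le n$. Therefore
$$|p+\nabla Q(x')|\le\delta+\beta+2(n+1)\beta\le G.$$
The first condition in (6) holds for the parent too, because $V\subset W$ and all the added quadratics have gradients in $V^\perp$. The parent would accept this answer, contrary to our assumption.

**Step 4: counting.** Each discarded pair contains an answer that is not good. Of two pools deleted together, one contains no good answer. A pool deleted at depth $0$ contains none. At most $(n+1)M$ answers remain undeleted.

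Among $b$ answers there are at most $b/M+1$ rounds. So the number of incorrect answers is at least
$$\frac{b-(n+1)M}2-T_0\Bigl(\frac bM+1\Bigr).$$
This is at least $(1/2-4\alpha)b$ for $b=\lceil(B^2+3)M/\alpha\rceil=O(\Gamma^2B^6)$. The cost of the reduction is $B^2b\le\Gamma^{2+\eta}$.

**Step 5: parameter bounds.** The Hessian of $Q'$ preserves $W$ and is a scalar on $W^\perp$. The $V$-component of its minimizer is that of $x_Q$. Its components in $W\cap V^\perp$ and in $W^\perp$ are projections of convex combinations of the $z_i$. Hence $|x_{Q'}-x_Q|\le3r_0$.

Likewise $|x_{Q_j}-x_Q|\le2r_0$, and $|\bar x_j-x_{Q_j}|\le r_0/2$. Through all $J'$ levels, we thus have $|x_Q|\le X-r_0$ and $|\bar x_j|\le X$.

One level multiplies $\Lambda_0+\|\nabla^2Q\|_{\rm op}$ by $O(1/\omega)\le\Gamma^{O(1)}$. Since $\Gamma^{J'}\le e^{O(B)}$, all Hessians are bounded by $e^{O(B)}$. It follows that $n=O(B)\le B^2$. It also follows that some $\bar\delta\ge e^{-O(B)}$ satisfies (7) at every level.

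**Step 6: the last level.** We have reached tasks with $G\ge G_0$ and $\dim V\le J'b=B^{O(1)}$. Pose the small task with tolerance $\delta_1$ for $\Phi=\Psi+Q$ on
$$\{(x,t):x\in x_Q+V,\ |x-x_Q|\le r_0,\ 1\le t\le t_{\max}\}.$$
Its parameter $\Lambda$ is at most $e^{O(B)}$. Varying only $t$ shows that every accepted answer is admissible.

Suppose that such an answer is not steep, and write $e=p+\nabla Q(x)$. Since $\nabla Q(x)\in V$, we have $|P_{V^\perp}e|\le G_0$. Varying only $x$ gives
$$\langle e,x-x_Q\rangle+r_0|P_Ve|\le\delta_1.$$
The first term is at least $\mu|x-x_Q|^2-G_0|x-x_Q|$. So $|x-x_Q|\le5/\mu\le r_0-1$. Substituting this back gives $|P_Ve|\le\delta_1$.

Thus the gradient task accepts every answer that the small task accepts. Lemma 4 completes the chain at cost $B^{O(\log B)}$. The earlier levels cost at most $(\Gamma G_0/G)^{2+\eta}$. ∎

*Proof of Theorem 1.* Use the plain chart, with $G_0=4$, $G=\mu=\varepsilon/100$ and $Q(x)=\mu|x|^2/2$. Lemmas 1 and 5 give a correct accepted answer within the stated number of measurements.

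It is not steep, because $f$ is $3$-Lipschitz. Hence $|\nabla f(y)+\mu y|\le2\mu$. With $D=|y-x^*|$,
$$f(y)-f^*\le\langle\nabla f(y),y-x^*\rangle\le\mu(9D-D^2)\le21\mu<\varepsilon/2.\qquad∎$$

### D. Proof of Theorem 2

If $d\le B$, apply Lemmas 1 and 4 to $\Phi=f$ on the ball of radius $7$, with tolerance $\varepsilon/4$. This uses $B^{O(\log d)}$ measurements. If $B<\log d$, then $1/\varepsilon\le d$ and Theorem 1 suffices. So assume $\log d\le B<d$.

The *final task* accepts answers with $|g|\le\varepsilon/100$. For a correct such answer, (2) gives
$$|y|-7\le f(y)-f^*\le\tfrac\varepsilon{50}(|y|+7).$$
Thus $|y|\le8$ and $f(y)-f^*\le\varepsilon/2$.

Put $\delta_0=\varepsilon^2/(10^6\kappa)$ and $\Omega=\{|u|\le8\}\times[-5,4]$. A point $(u,s)\in\Omega$ is a guess for $(x^*,f^*)$. An answer *excludes* it if
$$s>v-10\delta_0\qquad\text{or}\qquad s<\ell(u)-\delta_0. \tag{9}$$
The *cut task* for a density $\nu$ on $\Omega$ accepts the answers that the final task accepts, and also those that exclude mass at least $1/2-2\alpha$.

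A correct answer not accepted by the final task satisfies
$$f^*\le f(y)-|\nabla f(y)|^2/(2\kappa)\le v-12\delta_0.$$
It therefore excludes no guess with $|u-x^*|\le\delta_0/10$ and $|s-f^*|\le\delta_0/10$. By Lemma 2, the final task reduces to cut tasks in $O(dB)$ steps.

**Lemma 6.** Cut tasks reduce in $O(dB^2)$ steps to gradient tasks satisfying the hypotheses of Lemma 5, with $G_0/G=O(d^2B)$.

*Proof.* **Levels.** Choose a set $Z$ of at most $1/\alpha$ quantiles of the $s$-marginal of $\nu$, so that every interval avoiding $Z$ has mass at most $\alpha$. Starting from $a_0=3$, put
$$\Delta_i=\max\bigl\{\delta_0,\ \tfrac1{20}\min\{1,\mathrm{dist}(a_i,Z)\}\bigr\},\qquad a_{i+1}=a_i-\Delta_i.$$
Stop below $-5$. There are $O(B)$ levels, since each dyadic range of distances from a point of $Z$ contains $O(1)$ of them.

**The pool.** We maintain a pool of pairs $(y,v)$. It permanently contains $(0,3)$, which gives a valid upper bound on $f(0)$. Other entries are *descents* or are *marked* with a level. We maintain these invariants, with $m=O(dB)$ fixed below:

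- Every entry has $|y|\le9$ and $v\ge-5$.
- At most $m$ entries are marked $i$, and their values are at most $a_i+4\Delta_i$.

At each step take an entry $(y_0,v_0)$ of least value. Choose $i$ with $a_{i+1}<v_0\le a_i$, and write $a=a_i$, $\Delta=\Delta_i$. Let $y_1,\dots,y_k$ be the points marked $i$. Use the chart
$$z=y_0+\frac1{2m}\sum_{j=1}^k(y_j-y_0),\qquad A=\Bigl(\delta_0^2I+\frac1{m^2}\sum_{j=1}^k(y_j-y_0)(y_j-y_0)^\top\Bigr)^{1/2},$$
with $c=a-2\Delta$ and $t_{\max}=1+80X/\delta_0$. Choose $\delta$ so that $\delta_1\le\delta_0/2$.

Put $\theta=\alpha/\sqrt d$. The first coordinate of a uniform unit vector exceeds $\theta$ with probability at least $1/2-\alpha$. By averaging, there is a unit vector $e$ such that the guesses satisfying
$$\langle e,A^{-1}(u-z)\rangle\ge\theta\,|A^{-1}(u-z)| \tag{10}$$
have $\nu$-mass at least $1/2-\alpha$. Pose the gradient task with $V=\{0\}$ and
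$$\tau=\frac{\theta\Delta}{24m},\quad\mu=\frac{\theta\tau}{12m},\quad Q(x)=\frac\mu2|x|^2-\tau\langle e,x\rangle,\quad G=\frac{\theta\tau}2,\quad G_0=20\Delta.$$
These parameters satisfy Lemma 5, and $G_0/G=960m/\theta^2=O(d^2B)$.

Process the answer by the first applicable rule.

1. If $|g|>4$ or $v<|y|-5$, discard it. It is incorrect.
2. If $\ell(y')>v'+\delta_0$ for a pool entry $(y',v')$, discard the answer and that entry, unless the entry is permanent. At least one discarded answer is incorrect.
3. If $v\le a-\Delta$, add it as a descent.
4. If $|x|>6m$, add it with mark $i$.

**Answers that pass rules 1–3.** Such an answer has $\ell(y_0)\le a+\Delta$ and $\ell(y_j)\le U:=a+5\Delta$. Hence $\ell(z)\le a+3\Delta$. Also
$$v=\ell(z)+\langle p,x\rangle/t. \tag{11}$$
Suppose that $\ell(z)<c-\delta_1$. Then (4) forces $t>t_{\max}-1$. Since $|p|\le80$, equation (11) gives $v\le c+\delta_0\le a-\Delta$, and rule 3 would apply. Therefore $\ell(z)\ge a-3\Delta$, and
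$$\frac12(U-\ell(y_0))+\frac1{2m}\sum_{j=1}^k(U-\ell(y_j))\le U-\ell(z)\le8\Delta.$$
All terms on the left are nonnegative. So $\frac1m\sum_j|\langle g,y_j-y_0\rangle|\le16\Delta$, and $|p|\le4\delta_0+16\Delta\le G_0$.

The answer is thus not steep, and $|p+\mu x-\tau e|\le G$. It follows that
$$\langle p,x\rangle\le2\tau|x|-\mu|x|^2\le\tau^2/\mu=\Delta/2.$$
Using (11), and then (4) with $t'=1$, we obtain
$$v\le a+4\Delta,\qquad\ell(z)\ge c+\Delta/2,\qquad t\le2. \tag{12}$$
Together with rule 1, this preserves the bounds on pool values and positions.

Suppose that rule 4 does not apply either. Then $|p-\tau e|\le\theta\tau$, so $\ell(u)\ge\ell(z)\ge a-2\Delta$ for every $u$ satisfying (10). By (9), such a guess is excluded unless
$$a-3\Delta\le s\le a+4\Delta-10\delta_0.$$
If $\Delta=\delta_0$, this interval is empty. Otherwise it avoids $Z$ and has mass at most $\alpha$. In both cases the cut task accepts the answer.

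**The pool stays small.** Surviving descents lie in distinct intervals $(a_{i+1},a_i]$, so there are $O(B)$ of them.

For an answer added by rule 4, write $\hat y=(y,1)$ and
$$\Sigma=(\delta_0/10)^2I+\sum_{j=1}^k\hat y_j\hat y_j^\top.$$
We claim that $\hat y^\top\Sigma^{-1}\hat y>1$. If not, then $\hat y=(\delta_0/10)\xi+\sum_jw_j\hat y_j$ with $|\xi|,|w|\le1$. Applying the linear map $(u,s)\mapsto u-sy_0$ gives
$$y-y_0=\delta_0\xi'+\sum_jw_j(y_j-y_0),\qquad|\xi'|\le1.$$
Hence $|A^{-1}(y-y_0)|\le2m$. Also $|A^{-1}(z-y_0)|\le\sqrt k/2\le m$. This gives $|x|/t\le3m$, which contradicts $|x|>6m$ and (12).

The claim remains true if terms are deleted from $\Sigma$. So, when the surviving entries marked $i$ are inserted in their order of arrival, each at least doubles the determinant. If there are $k$ of them,
$$2^k(\delta_0/10)^{2(d+1)}\le(1+82k)^{d+1}.$$
Because $B\ge\log d$, we can fix $m=O(dB)$ so that this fails for $k=m+1$. This proves the remaining invariant.

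The pool therefore has size $O(dB^2)$. If the cut task accepts none of $b$ answers, all but $O(dB^2)$ have been discarded. At least half of the discarded answers are incorrect. A suitable $b=O(dB^2)$ proves the lemma. ∎

Combine the two reductions with Lemma 5, using $\eta/2$ in place of $\eta$. Lemma 1 gives
$$N\le d\cdot d\cdot d\cdot(d^2)^{2+\eta/2}B^{O(\log B)}=d^{7+\eta}B^{O(\log B)}.$$
This proves Theorem 2. ∎

### E. Proof of Theorem 3

Auxiliary notation in this section is independent of the preceding ones. We build a smoothed maximum of $m$ scores, and repeatedly lower some scores to displace their ties. Later changes usually leave the largest score at an earlier query unchanged. At the end we remove one term of the maximum, which the algorithm has had too few chances to test.

**Parameters.** Let $a=\lceil100/\rho\rceil$. Let $m=a^J$ be the largest power of $a$ with
$$m\le\min\{d,\ 1/(4\varepsilon),\ B^{1/8}\}.$$
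By hypothesis we may assume that $J\ge1$ and that $B$ is large. Put $n=\lfloor\sqrt B\rfloor$. It suffices to prove that every algorithm with $N\le n^J$ measurements fails with probability greater than $1/3$.

Take the complete $n$-ary tree of height $J$. Identify its nonroot nodes with $1,\dots,T$ in postorder, so that each node follows its descendants. Put
$$P=4^mT,\qquad\gamma=P^{-20},\qquad\varrho=\gamma^{3mJn}.$$
If $v$ has height $i$ and is the $l$-th child of its parent, define
$$s(v)=a^i+1,\qquad\delta(v,k)=\gamma^{3[(m-k)Jn+(J-1-i)n+l]}\quad(2\le k\le m).$$
Leaves have height $0$. We have
$$\delta(v',k')\le\gamma^3\delta(v,k) \tag{13}$$
if $k'<k$. This also holds if $k'=k$ and $v'$ is lower than $v$ or is a later sibling of $v$. Always $\varrho\le\gamma^3\delta(v,k)$.

**The scores.** For $y\in\mathbb R^m$ and nonempty $U\subset[m]$, put
$$\mathrm{gap}_U(y)=\max_iy_i-\min_{j\in U}y_j,\qquad g_k(y)=\min_{|U|=k}\mathrm{gap}_U(y).$$
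Fix a smooth $\vartheta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. The bump
$$\beta_{U,\delta}(y)=\prod_{i\in[m],\,j\in U}\vartheta\bigl((y_i-y_j)/\delta\bigr)$$
equals $1$ when $\mathrm{gap}_U\le\delta$, and $0$ when $\mathrm{gap}_U\ge2\delta$.

We define smooth maps $y^v:\mathbb R^m\to\mathbb R^m$ recursively, starting from $y^0(x)=x$. If the subtree of an internal nonroot node $w$ begins at node $v_1$, put
$$\psi_w=\prod_{|U|\ge s(w)}\bigl(1-\beta_{U,3\delta(w,|U|)}(y^{v_1-1})\bigr).$$
Let $c_v$ be the sum of $\psi_w$ over the proper nonroot ancestors of $v$. Define
$$\theta_v=\frac{T-v}{2T},\qquad\chi_v=\vartheta\bigl(1+2T(c_v-\theta_v)\bigr).$$
Call $v$ *live* at $x$ if $c_v(x)\le\theta_v$. Then $\chi_v(x)=1$. If $c_v(x)>\theta_{v-1}$, then $\chi_v$ vanishes near $x$.

The *move* at $v$ is
$$y^v=y^{v-1}-\gamma\sum_{|U|\ge s(v)}\delta(v,|U|)\,u_{v,U}^2\,\xi_{v,U},\qquad u_{v,U}=\chi_v\,\beta_{U,\delta(v,|U|)}(y^{v-1}). \tag{14}$$
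At a leaf, all $\xi_{v,U}$ equal one uniform random vector in $[0,1]^m$. At an internal node, draw a uniform ordering of $[m]$, and let $\xi_{v,U}$ be the basis vector of the first element of $U$. Choices at different nodes are independent. There are at most $P$ terms in all moves together.

**Lemma 7.** Let $w$ be an internal nonroot node, and let $v$ be $w$ or a descendant of $w$. If $g_k(y^{v-1}(x))\le2\delta(v,k)$ for some $k\ge s(w)$, then $\psi_w$ vanishes near $x$.

*Proof.* Take the first such $v$, with its $k$. At $x$, earlier moves in the subtree have nonzero terms only for $|U|<s(w)\le k$. By (13), together they lower each score by less than $\delta(w,k)$. So $g_k<3\delta(w,k)$ at the start of the subtree, and one factor of $\psi_w$ vanishes near $x$. ∎

**The convex function.** Let $\mu(y)=\mathbb E\max_i(y_i+\varrho X_i)$, where the $X_i$ are independent with a fixed smooth even density supported in $[-1,1]$. Then $\max y\le\mu(y)\le\max y+\varrho$. Write $\mu_v=\mu(y^v)$, which is nonincreasing in $v$.

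Put $\Lambda=2+\log(1/\varrho)\le P^2$. Define an even convex function $\omega$ by
$$\omega(0)=\omega'(0)=0,\qquad\omega''(t)=\frac1{\Lambda(1+t^2)\sqrt{t^2+\varrho^2}}.$$
Then $|\omega'|\le1$. So $q_{ij}(y)=\frac12(y_i+y_j+\omega(y_i-y_j))$ is convex and coordinatewise nondecreasing, and lies between $y_i$ and $y_j$.

Fix a smooth convex $\varsigma$ with $\varsigma(t)=\max\{t,0\}$ for $|t|\ge1$. Put $\mathrm{smax}(s,t)=s+\varrho\,\varsigma((t-s)/\varrho)$. With $\nu=1/(4T)$, define
$$R^0_{ij}=q_{ij}(y^0),\qquad R^v_{ij}=\mathrm{smax}\bigl(\mu_v,\ (1-\nu)\mu_{v-1}+\nu q_{ij}(y^v)-\varrho\bigr),$$
$$f_v=P^{-2}\sum_{w=0}^v\sum_{i<j}R^w_{ij}+\Bigl(1-P^{-2}(v+1)\tbinom m2\Bigr)\mu_v.$$
The $R$-terms have total weight at most $1/P$. If $\mu_w=\mu_{w-1}$, then $R^w_{ij}=\mu_w$. Hence
$$f_T=f_v\ \text{ near }x\quad\text{if }\mu_w=\mu_v\text{ near }x\text{ for all }w\ge v. \tag{15}$$

**Lemma 8.** For every outcome of the random choices, $f_T$ is convex, $2$-Lipschitz and $(P/\varrho)$-smooth. Moreover, $|\partial_jy^v_i-\mathbf 1_{i=j}|\le1/P$.

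*Proof.* Fix $x$. Dots denote derivatives at $x$ along a unit vector $e$.

*Features.* A *feature* is a function $z=(y^w_i-y^w_j)/\delta'$, where $\delta'$ is one of the scales $\delta(\cdot,\cdot)$ or $3\delta(\cdot,\cdot)$, and both scores are within $2\delta'$ of $\max y^w(x)$.

Consider a term $u=u_{v,U}$ that does not vanish identically near $x$, and write $\delta=\delta(v,|U|)$. By Lemma 7, ancestors with $s(w)\le|U|$ contribute zero to $c_v$ near $x$. By (13), the other ancestors use only scales larger than $\delta$. In a bump that is not locally zero, every factor is locally constant or is a function of a feature.

Thus, near $x$, $u$ is a function of at most $P$ features from stages before $v$, all with $\delta'\ge\delta$. Its first and second partial derivatives in these features are $O(T^2)$. Consequently,
$$|\dot u|\le P^5\max|\dot z|,\qquad|\ddot u|\le P^5\bigl(\max\dot z^2+\max|\ddot z|\bigr). \tag{16}$$
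From (14) we get $|\dot y^v-e|_\infty\le4\gamma P^6\max_w|\dot y^w|_\infty$. This gives $|\dot y^v-e|_\infty\le1/P$.

*Available curvature.* Call $(v,i,j)$ *open* if $v=0$, or if the second argument of $\mathrm{smax}$ in $R^v_{ij}$ exceeds the first by at least $\varrho$. Put
$$Z=\sum_{(v,i,j)\text{ open}}\omega''(y^v_i-y^v_j)\,(\dot y^v_i-\dot y^v_j)^2.$$
We prove by induction on the stage that every feature satisfies
$$|\dot z|\le5\sqrt{\Lambda Z/\delta'}. \tag{17}$$

Take a feature at stage $w$. Let $w_0\le w$ be the last stage at which its pair is open. Put
$$E=\mu_w-\min\{y^w_i,y^w_j\}\le3\delta',\qquad D=\mu_{w_0}-\mu_w.$$
For $w_0<v\le w$, the pair is not open, so $\mu_{v-1}-\mu_v\le2\nu(E+D)+4\varrho$. Summing gives $D\le E+8T\varrho\le4\delta'$.

Therefore $|y^{w_0}_i-y^{w_0}_j|\le7\delta'$. The value of $\omega''$ there is at least $1/(16\Lambda\delta')$, so
$$|\dot y^{w_0}_i-\dot y^{w_0}_j|\le4\sqrt{\Lambda\delta'Z}.$$

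Score $i$ is lowered by at most $E+D\le7\delta'$ between the two stages. Apply Cauchy–Schwarz to the intervening terms of (14), and then use (16) and the induction hypothesis:
$$|\dot y^w_i-\dot y^{w_0}_i|\le2\Bigl(\sum\gamma\delta u^2\xi_i\Bigr)^{1/2}\Bigl(\sum\gamma\delta\dot u^2\Bigr)^{1/2}\le2\sqrt{7\delta'}\sqrt{25\gamma P^{11}\Lambda Z}\le\tfrac12\sqrt{\Lambda\delta'Z}.$$
The same bound holds for score $j$. This proves (17).

*Convexity.* Let $Y=\max_v|\ddot y^v|_\infty$. Equations (14), (16) and (17) give
$$Y\le\gamma P\,(100P^{10}\Lambda Z+4P^5Y),$$
and hence $Y\le P^{-6}Z$.

Write $f_T=\Phi(y^0,\dots,y^T)$. The function $\Phi$ is convex, and its partial derivatives are nonnegative and sum to $1$. Let $S$ be its second derivative in the direction $(\dot y^0,\dots,\dot y^T)$. The open terms give $S\ge\frac\nu2P^{-2}Z\ge P^{-3}Z$. The definitions of $\mu$, $\omega$ and $\mathrm{smax}$ give $S=O(m/\varrho)$.

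By the chain rule, $|\ddot f_T-S|\le Y\le S$. So $0\le\ddot f_T\le P/\varrho$. Also $|\dot f_T|\le\max_v|\dot y^v|_\infty\le2$. ∎

**Lemma 9.** Fix a leaf $v$, the random choices before $v$, and a point $x$. Let $H$ be the set of indices whose scores in $y^v(x)$ are within $2\varrho$ of the maximum. With probability at least $1-m^2\gamma-1/(a-1)$, we have $|H|\le m/a$, and no later move changes a score in $H$ near $x$.

*Proof.* Let $v=v_0,v_1,\dots,v_{J-1}$ be the leaf and its nonroot ancestors. Outside the exceptional events described below, we prove by induction that the scores in $H$ are unchanged near $x$ through stage $v_i$, and that
$$v_i\text{ live at }x\quad\Longrightarrow\quad g_k(y^{v_i}(x))\ge\gamma^2\delta(v_i,k)\ \text{ for all }k\ge s(v_i). \tag{18}$$

*The leaf.* Its move at $x$ subtracts $A\xi$, where $A\ge0$ is already determined. Except with probability $m^2\gamma$, all differences between distinct scores are afterwards at least $\gamma A$ in absolute value.

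If $A\ge\gamma\delta(v,k)$, this gives (18). Otherwise, for a live leaf, we had $g_k>\delta(v,k)$ before the move. The move reduces $g_k$ by at most $A$, so (18) holds again.

*Later siblings.* The subtrees of later siblings of $v_i$ make no move near $x$. If $v_i$ is not live, every node $w$ in them has $c_w\ge c_{v_i}>\theta_{v_i}\ge\theta_{w-1}$.

If $v_i$ is live, treat the later siblings $w$ in order. By (18) and (13), $g_k>6\delta(w,k)$ for all $k\ge s(w)$. So $\psi_w=1$, which switches off the descendants of $w$. The bumps of $w$ itself also vanish near $x$.

*The parent.* Let $w=v_{i+1}$, and suppose that its move does not vanish identically near $x$. Lemma 7 gives $\psi_w(x)=0$. Thus $c_{v_i}=c_w\le\theta_{w-1}\le\theta_{v_i}$, and $v_i$ is live. By (18), $|H|\le a^i$.

Call $U$ *active* if its term in this move does not vanish identically near $x$. For $k=|U|<m$, equations (18) and (13) give $g_{k+1}>2\delta(w,k)$. Hence an active $U$ is exactly the set of scores within $2\delta(w,|U|)$ of the maximum. The active sets are therefore nested, and all contain $H$.

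If the first element of some active set lies in $H$, then so does the first element of the smallest active set. This has conditional probability at most $|H|/a^{i+1}$, and we declare it exceptional. Otherwise the scores in $H$ are unchanged near $x$.

To check (18), suppose that $w$ is live. Since the maximum stays fixed, no $g_k$ decreases. If $g_k\le\delta(w,k)$ before the move, the unique active set of size $k$ has $u_{w,U}(x)=1$. One of its scores is lowered by at least $\gamma\delta(w,k)$, so afterwards $g_k\ge\gamma\delta(w,k)$.

*Total probability.* Given $H$, the exceptional probabilities at the ancestors sum to at most
$$\sum_{i:\,a^i\ge|H|}\frac{|H|}{a^{i+1}}\le\frac1{a-1}.$$
The node $v_{J-1}$ is always live, since $c_{v_{J-1}}=0$. So (18) gives $|H|\le a^{J-1}$. The argument for later siblings covers all remaining moves. ∎

**The adversary.** Choose $j\in[m]$ uniformly, independently of everything else. Define
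$$f^{(j)}(x)=\inf_{b\ge0}\Bigl[f_T(x-be_j)+\frac b{4m}\Bigr].$$
The construction gives
$$\max x-\frac{1+\max x-\min x}P\le f_T(x)\le\max x+\frac1P. \tag{19}$$
So the infimum is attained. By Lemma 8, $f^{(j)}$ is convex, $2$-Lipschitz and $(P/\varrho)$-smooth. Wherever $\partial_jf_T\le1/(4m)$, it has the same value and gradient as $f_T$.

Identify the hyperplane $\sum_ix_i=0$ with a subspace of $\mathbb R^d$, and extend functions on it by orthogonal projection. Let $\Theta$ be the unit ball, and put $F=-2m\varepsilon f^{(j)}$. Since
$$\log(2mP/\varrho)=O\bigl(mJn\,(m+J\log B)\bigr)\le B-10,$$
this function belongs to the class of Definition 3.

Answer the $t$-th query with the value and gradient of $-2m\varepsilon f_v$, where $v$ is the $t$-th leaf. The query $x$ is independent of the choices at $v$ and at later nodes, so Lemma 9 applies.

On its good event, (15) gives $f_T=f_v$ near $x$. If also $j\notin H$, then $\partial_j\mu(y^T(x))=0$. Lemma 8 then gives $\partial_jf_T(x)\le3/P<1/(4m)$, and the answer is exact for $F$. Each answer is therefore corrupted with probability at most
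$$m^2\gamma+\frac1{a-1}+\frac1a\le\frac\rho{20}.$$
By Markov's inequality, more than $\rho N$ corruptions occur with probability at most $1/20$. The actual adversary follows this rule until its budget is exhausted, and then answers truthfully.

In the run without a budget, the output is independent of $j$. Its projection $\hat x$ has coordinate sum zero, so some coordinate is nonnegative. With probability at least $1-1/m$, we thus have $\max_{i\ne j}\hat x_i\ge0$. Then (19) gives $f^{(j)}(\hat x)\ge-3/P$.

On the other hand, $e_j-\frac1m\mathbf 1$ is feasible. Taking $b=1$ there gives
$$f^{(j)}\bigl(e_j-\tfrac1m\mathbf 1\bigr)\le-\frac3{4m}+\frac1P.$$
The error for $f^{(j)}$ exceeds $1/(2m)$, so the error for $F$ exceeds $\varepsilon$.

Against the budgeted adversary, the algorithm fails with probability at least $1-1/m-1/20>1/3$. Some fixed outcome of the adversary's random choices achieves this. Hence $N_\rho(d,\lambda,\varepsilon)>n^J$, which proves Theorem 3. ∎
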